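\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}

\begin{document}
\title{\bf CUR Approximation from a Nearly Optimal Number of Columns at Deterministic Sublinear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luan, Pan, and Svadlenka compute at deterministic sublinear cost a CUR approximation of an $n\times n$ Symmetric Positive Semidefinite {\em (SPSD)} matrix $W$ with entrywise error at most $(1+\epsilon)\sigma_{r+1}(W)$. It uses order $r/\epsilon$ columns and rows, and with the canonical nucleus no selection rule does better. We prove that $O(r\epsilon^{-1/2}\log^3(2/\epsilon))$ columns and rows suffice with another nucleus, whose rank may exceed $r$. Our algorithm is deterministic, and its cost is $n$ times a polynomial in $r/\epsilon$. The size is optimal up to the logarithmic factor: $r/(4\sqrt\epsilon)$ columns and rows are necessary for any nucleus and at any cost. For exactly $r\ge3$ columns and rows we decrease the error factor $(1+\epsilon)(r+1)$ to $2\sqrt{r+1}$, again at deterministic sublinear cost.
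\end{abstract}

\section{Introduction}

{\bf 1.1. The CUR problem.}
A {\em CUR approximation} of a matrix $W$ is a product $CUR$ in which $C$ consists of $K$ columns of $W$, $R$ consists of $K$ rows, and the {\em nucleus} $U$ is a $K\times K$ matrix. The number $K$ governs the storage. We measure the error in the Chebyshev norm $\|M\|_C=\max_{i,j}|M_{ij}|$. We seek algorithms of {\em sublinear cost}, whose time and memory are far below $n^2$ for large $n$.

For an SPSD input, Luan, Pan, and Svadlenka \cite[Theorems 6.1 and 6.2]{LPS} gave a deterministic algorithm of this kind with
\begin{equation}\label{old}
\|W-CUR\|_C\le(1+\epsilon)\,\kappa\,\sigma_{r+1}(W),\qquad \kappa:=\frac{K+1}{K-r+1}.
\end{equation}
Its cost is $O(nr^4\epsilon^{-1}\log r)$ for $K=r$ and $O((r+\log n)rK^4n\epsilon^{-1})$ for $K>r$. The nucleus is {\em canonical}: it is the pseudo inverse of the rank-$r$ truncation of the submatrix shared by $C$ and $R$. Since $\kappa-1\ge r/K$, the factor $1+\epsilon$ calls for order $r/\epsilon$ columns. We ask how many are really needed.

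\medskip
{\bf 1.2. Our results.}
Main Result 1 attains the error $(1+\epsilon)\sigma_{r+1}(W)$ with
$$K=O\Big(\frac r{\sqrt\epsilon}\log^3\frac2\epsilon\Big)$$
columns and rows, deterministically and at a cost linear in $n$. Thus for large $K/r$ the excess $r/K$ in (\ref{old}) drops to $O((r/K)^2\log^6(K/r))$. The Appendix shows that an excess of $r^2/(16K^2)$ is unavoidable. It also shows that the canonical nucleus of a principal submatrix has worst case excess at least $r/(K+r)$, with or without truncation.

Main Result 2 treats the opposite range, where $K$ is close to $r$. For $\kappa\ge4$ it replaces the factor $(1+\epsilon)\kappa$ by $2\sqrt\kappa$, with the same $K$, a nucleus of rank $r$, and a smaller cost bound than in \cite{LPS}.

Main Result 1 has two limitations. Its nucleus may have rank up to $K$, as in the untruncated Nystr\"om method, and we do not know whether rank $r$ suffices. Also, it is an asymptotic result: its constants are large, and its cost has a higher degree in $1/\epsilon$ than that of \cite{LPS}.

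\medskip
{\bf 1.3. Related works.}
Bound (\ref{old}) is an algorithmic form of the volume estimates of Goreinov and Tyrtyshnikov \cite{GT01} and of Osinsky and Zamarashkin \cite{OZ18}. The search for locally maximal volume has been studied further in \cite{M22,DGTY,OK26}.

De Hoog and Hegland \cite{dHH} refined the error estimates by involving all the leading singular values. M.~Ullrich \cite{U26} replaced $\sigma_{r+1}$ by a Hilbert number, which can be much smaller, with a factor of order $r$. Bounds in terms of Kolmogorov widths are due to Neumayer and T.~Ullrich (see \cite[Remark 8]{U26}) and to Yalamanchili and Bhaskara \cite{YB26}. Those benchmarks differ from ours. The SPSD estimates in these works concern the canonical nucleus or its untruncated version, so by our Appendix they cannot give an excess $o(r/K)$.

Other nuclei are not new. Regularized ones go back to \cite{GTZ97}. The modified Nystr\"om method \cite{WZ13} optimizes the nucleus under the Frobenius norm, where order $r/\epsilon$ columns remain necessary \cite{WZ14}. Randomized sublinear cost algorithms for that norm appear in \cite{MW17}. We know of no earlier Chebyshev bound $(1+\epsilon)\sigma_{r+1}$ with $o(r/\epsilon)$ columns and rows, even as an existence statement.

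We use several known techniques. Lemma \ref{exch} is the usual exchange argument (cf.\ \cite{BMV23,OK26}). Lemma \ref{sparse} rests on the theorem of Batson, Spielman, and Srivastava \cite{BSS}, applied to column selection in \cite{BDM14}. We combine it with two devices of discrepancy theory, the hyperbolic cosine potential \cite{S77} and steps orthogonal to the tightest constraints \cite{LM15,LRR17}. Our hard inputs have the block form used in \cite{WZ13}.

\medskip
{\bf 1.4. Organization of the paper.}
Part I contains the tools: volume lemmas in Section \ref{sbasic} and a sparsification lemma in Section \ref{ssparse}. In Part II we state the main results (Section \ref{smain}), prove the bounds on error and size (Sections \ref{sp1} and \ref{sp2}), and estimate the cost (Section \ref{scost}). The lower bounds are in the Appendix.

\bigskip
\noindent{\bf\large PART I. BACKGROUND AND TOOLS}

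\section{Basic definitions and two lemmas on volumes}\label{sbasic}

All matrices are real, $[n]=\{1,\dots,n\}$, and $e_i$ is a coordinate vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. $M_{\I,\J}$ is a submatrix, and $M_\I:=M_{\I,:}$. The {\em support} of a matrix is the index set of its nonzero rows. The $r$-projective volume is $v_r(M):=\prod_{j\le r}\sigma_j(M)$. As in \cite{LPS}, arithmetic is exact and an SVD is charged its usual cubic cost.

Let $W$ be SPSD and $\sigma:=\sigma_{r+1}(W)$. Perform $r$ steps of Cholesky elimination with complete pivoting. If the residual vanishes, we have an exact CUR decomposition, so we assume $\sigma>0$ throughout. Let $\I_0$ be the pivot set and $p_0$ the largest diagonal entry of the residual. We use two published facts:
\begin{itemize}
\item $p_0\le4^r\sigma$ \cite{CKM};
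\item every principal $r\times r$ minor is at most $(r!)^2\det W_{\I_0,\I_0}$ (\cite[Theorem 10]{CM09}, \cite[Theorem 7.4]{LPS}).
\end{itemize}
The $r$-projective volume of an SPSD matrix is at most the sum of its principal $r\times r$ minors. Its $(r+1)$st eigenvalue is at most the trace of any SPSD residual of a rank-$r$ approximation. Hence for $|S|=s$,
\begin{equation}\label{greedy}
v_r(W_{S,S})\le(sr)^r\det W_{\I_0,\I_0},\qquad \sigma_{r+1}(W_{S,S})\le sp_0 .
\end{equation}
The first bound also holds if $W$ has rank $r$.

\begin{lemma}\label{exch}
Let $L\in\mathbb R^{n\times r}$ have rank $r$ and rows $l_j^T$. Let $r\le k\le n$ and $g>1$. At cost $O(nr^2(1+\log_g(kr)))$ one can find a set $S$ of size $k$ such that $L_S$ has rank $r$ and
$$1+l_j^T(L_S^TL_S)^{-1}l_j\le g\,\frac{k+1}{k-r+1}\qquad(j\notin S).$$
For $k\ge2r$ and $g=1+r/k$ this gives $l_j^T(L_S^TL_S)^{-1}l_j\le4r/k$.
\end{lemma}

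\begin{proof}
Start from any $k$ indices that include the $r$ Cholesky pivots of $LL^T$. If $j$ violates the bound, add it. This multiplies $\det(L_S^TL_S)$ by the left-hand side. The $k+1$ leverage scores now sum to $r$, so deleting the row with the smallest score retains at least the fraction $1-r/(k+1)$ of the determinant. Each exchange thus gains a factor $g$, and (\ref{greedy}) allows at most $r\log_g(kr)$ exchanges. Each costs $O(nr)$ by rank-one updating.
\end{proof}

Let $V\in\mathbb R^{n\times r}$ have orthonormal columns, with $V^TWV$ nonsingular. It defines a {\em splitting}
\begin{equation}\label{split}
W=LL^T+E,\qquad L:=WV(V^TWV)^{-1/2},
\end{equation}
where $L$ has rank $r$, $E\succeq0$, and $EV=0$. For $\T\subseteq[n]$ let $G$ be the compression of $W$ to the span of $\range V$ and of the $e_i$, $i\in\T$. The {\em Ritz step for $\T$} replaces $V$ by $r$ leading eigenvectors of $G$. It multiplies $\det(V^TWV)$ by the {\em gain} $g:=v_r(G)/\det(V^TWV)$.

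\begin{lemma}\label{ritz}
(i) If $E_{\T,\T}\ne0$, then $\|E_{\T,\T}\|\le g\,\sigma_{r+1}(G)\le g\sigma$.

(ii) Let $0<\eta\le1$. Starting from $V=(e_i)_{i\in\I_0}$, there can be at most $O(r\eta^{-1}\log(2rm/\eta))$ Ritz steps with $|\T|\le m$ and $g>1+\eta$.
\end{lemma}

\begin{proof}
For a unit vector $u\perp\range V$ in the above span, the Schur complement formula and interlacing give
$$\det(V^TWV)\,u^TEu=\det\big((V~u)^TW(V~u)\big)\le v_r(G)\,\sigma_{r+1}(G).$$
This and $EV=0$ prove (i). After $t$ steps the support of $V$ has at most $r+tm$ elements. So $(1+\eta)^t\le(r(r+tm))^r$ by (\ref{greedy}), which proves (ii).
\end{proof}

\section{A sparsification lemma}\label{ssparse}

\begin{theorem}[{\cite[Theorem 3.1]{BSS}}]\label{bss}
For a $d$-dimensional subspace $\mathcal Y\subseteq\mathbb R^s$ one can compute in deterministic polynomial time a diagonal matrix $D\succeq0$ with at most $4d$ nonzero entries such that $\|y\|^2\le y^TDy\le9\|y\|^2$ for all $y\in\mathcal Y$.
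\end{theorem}

\begin{lemma}\label{sparse}
Suppose we are given an integer $N\ge1$, a matrix $Q$ with $s$ rows and at most $r$ orthonormal columns, a subspace $\mathcal Z\subseteq\mathbb R^s$ of dimension at most $2r$, a matrix $F$ with $s$ rows, and at most $r\Theta$ {\em test vectors} $f_j\in\mathbb R^s$, where $\Theta\ge1$. In deterministic polynomial time one can compute $B=Q+X$ with at most $32rN$ nonzero rows such that $X^Tz=0$ for all $z\in\mathcal Z$ and
$$\|X\|\le7\sqrt{\frac sr},\qquad
\|X^Tf_j\|\le\frac7N\sqrt{\frac sr}\,(3+\ln\Theta)\|f_j\|,\qquad
\|X^TF\|_F^2\le\frac{20}N\|F\|_F^2 .$$
\end{lemma}

\begin{proof}
If $s\le rN$, take $B=Q$. So let $s>rN$, and normalize $\|f_j\|=1$. Partition $[s]$ into at most $r$ groups of size at most $2s/r$. We set $B=\frac1N\sum_{t=1}^NB_t$, with the $B_t$ constructed in turn.

At step $t$ we choose a subspace $\mathcal Y$ that contains $\mathcal Z$ and the indicator vectors of the groups. Let $Y$ be its orthonormal basis, take $D$ from Theorem \ref{bss}, and put
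$$B_t:=DY(Y^TDY)^{-1}Y^TQ,\qquad X_t:=B_t-Q.$$
Then $Y^TX_t=0$. Since $Y^TDY\succeq I$, we have $B_tB_t^T\preceq DY(Y^TDY)^{-1}Y^TD\preceq D$, and so $X_tX_t^T\preceq2D+2I$. The indicator vectors force $D_{kk}\le18s/r$. Hence $\|X_t\|\le7\sqrt{s/r}$. Furthermore, if $M\succeq0$ and $\mathcal Y$ contains the vector $d(M):=(\sqrt{M_{kk}})_k$, then
\begin{equation}\label{trace}
\tr(X_t^TMX_t)\le2\,d(M)^TD\,d(M)+2\tr M\le20\tr M.
\end{equation}

Write $\alpha:=7\sqrt{s/r}/N$ and $h(z):=\cosh(\|z\|/\alpha)$. Before step $t$ let
$$\bar X:=\frac1N\sum_{t'<t}X_{t'},\quad z_j:=\bar X^Tf_j,\quad \Psi:=\sum_jh(z_j),\quad M:=\sum_jh(z_j)f_jf_j^T.$$
The remaining generators of $\mathcal Y$ are
\begin{itemize}
\item the columns of $\sum_jf_j\nabla h(z_j)^T$ and of $FF^T\bar X$;
\item the vectors $d(M)$ and $d(FF^T)$;
\item $r$ test vectors with the largest $\|z_j\|$ (all of them if there are fewer).
\end{itemize}
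Thus $\dim\mathcal Y\le6r+2\le8r$, and $B_t$ has at most $32r$ nonzero rows.

In the increment of $\|\bar X^TF\|_F^2$ the cross term vanishes. By (\ref{trace}) this increment is at most $20\|F\|_F^2/N^2$, which proves the bound for $F$.

The Hessian of $h$ has norm at most $h/\alpha^2$. So for $\|a\|\le\alpha$,
$$h(z+a)\le h(z)+\nabla h(z)^Ta+\frac e{2\alpha^2}h(z)\|a\|^2 .$$
Apply this with $a=X_t^Tf_j/N$ and sum over $j$. The linear terms cancel by the choice of $\mathcal Y$. By (\ref{trace}), $\Psi$ grows by a factor of at most $1+10e/(\alpha N)^2\le1+r/s\le1+1/N$. Therefore $\Psi\le er\Theta$ throughout.

The $r$ largest vectors $z_j$ do not move in a step. Every other one has $h(z_j)\le e\Theta$ before the step and moves by at most $\alpha$. By induction, $\|z_j\|\le\alpha(1+\ln(2e\Theta))\le\alpha(3+\ln\Theta)$ at all times.
\end{proof}

\bigskip
\noindent{\bf\large PART II. CUR APPROXIMATION OF SPSD MATRICES}

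\section{Main Results}\label{smain}

In both theorems $W\in\mathbb R^{n\times n}$ is SPSD, $1\le r<n$, $C=W_{:,\I}$, and $R=W_{\I,:}$.

\begin{theorem}[Main Result 1]\label{main1}
For $0<\epsilon\le1$ a deterministic algorithm computes a set $\I$ and an SPSD nucleus $U$ such that
$$|\I|=O\Big(\frac r{\sqrt\epsilon}\log^3\frac2\epsilon\Big),\qquad
\|W-CUR\|_C\le(1+\epsilon)\,\sigma_{r+1}(W).$$
Its arithmetic cost is $n\,(2r/\epsilon)^{O(1)}$. The implied constants are absolute.
\end{theorem}

\begin{theorem}[Main Result 2]\label{main2}
Let $r\le K<n$ and $\kappa=(K+1)/(K-r+1)\ge4$. A deterministic algorithm computes a set $\I$ of size $K$ and an SPSD nucleus $U$ of rank at most $r$ such that
$$\|W-CUR\|_C\le2\sqrt\kappa\;\sigma_{r+1}(W).$$
Its arithmetic cost is $O(nr^3\log^2r)$.
\end{theorem}

\section{Proof of Main Result 1}\label{sp1}

The Nystr\"om method makes no error in the selected rows. We allow an error of order $\sigma$ there, and this lets a sparse combination of columns imitate a much longer one. We first build $r$ such combinations, which take care of all but polynomially many rows. In the remaining rows only the diagonal entries of the residual can be too large, and we subtract further SPSD terms to lower them.

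\subsection{A splitting under test}

Fix an integer $q\ge10^6$ and put
$$\lambda:=\ln q,\qquad\gamma:=\frac1{200\sqrt\lambda},\qquad N:=\lceil220\,q\lambda/\gamma\rceil=O(q\lambda^{3/2}).$$
Note that $q^{-1/2}\le\gamma$.

Sections 5.1--5.5 describe a {\em run}. Its input is a splitting (\ref{split}), with $L$ known, and a threshold $\tau>0$. We rescale $W$ so that $\tau=1$. The run reads the diagonal of $W$ and a growing set $\T$ of columns, one column at a time. Initially and after each reading it checks that
\begin{equation}\label{test}
\|E_{\T\cup\{j\},\T\cup\{j\}}\|\le1\qquad\text{for all }j\in[n].
\end{equation}
If this is false, the run {\em fails} and stops. We deal with failures in Section 5.6 and assume (\ref{test}) until then.

Let $0\preceq E'\preceq E$ and $\M\subseteq\T$. A matrix between $0$ and $I$ dominates its square, so
\begin{equation}\label{slack}
\sum_{k\in\M\setminus\{j\}}(E'_{kj})^2\le E'_{jj}(1-E'_{jj})\le\min\{1/4,\,1-E'_{jj}\}\qquad(j\in[n]).
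\end{equation}
Likewise $(E'_{kj})^2\le1-E'_{kk}$ for $k\in\T$ and $j\ne k$.

Call $j\notin\M$ an {\em $E'$-neighbor} of $\M$ if $\|E'_{\M,j}\|>q^{-3}$. Whenever we use neighbors we read their columns. Since $\|E'_{\M,\T}\|_F^2\le|\M|$, a set of size at most $rq^3$ has at most $rq^9$ neighbors, or else the run fails by the time one more has been read.

We always apply Lemma \ref{sparse} with $\Theta=q^{10}$ and scale its output by $\sqrt\omega$, where $\omega s\le8rq^2$. By the choice of $N$,
\begin{equation}\label{scaled}
\sqrt\omega\,\|X\|\le20q,\qquad\sqrt\omega\,\|X^Tf\|\le\gamma\|f\|\quad\text{for each test vector }f.
\end{equation}

\subsection{Sparse combinations of columns}

Find a set $S$ of size $\min\{n,rq^3\}$ by the last part of Lemma \ref{exch} (or take $S=[n]$), and read its columns. Put $\Sigma:=L_S^TL_S/q$ and $u_i:=\Sigma^{-1/2}l_i$. Then
\begin{equation}\label{u}
\|u_i\|^2\le4/q^2\quad(i\notin S),\qquad\sum_{i\in S}\|u_i\|^2=rq .
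\end{equation}
Let $f_i$ be the vector $E_{S,i}$, with its $i$th entry replaced by $0$ if $i\in S$. Let
$$S':=\{i\in S:\ 1-E_{ii}\le2\|u_i\|^2\}.$$

Apply Lemma \ref{sparse} to $Q=L_S(L_S^TL_S)^{-1/2}$, $\mathcal Z=\range Q$, and $F=(f_i)_{i\in S'}$. The test vectors are $e_i$ and $f_i$ for $i\in S$, and $f_i$ for the $E$-neighbors of $S$. Take $\omega=1/q$ and $B_0:=B/\sqrt q$. Since $B_0^TL_S=\Sigma^{1/2}$,
\begin{equation}\label{nu}
B_0^TW_{S,i}=\Sigma^{1/2}l_i+\nu_i,\qquad\nu_i:=B_0^TE_{S,i}.
\end{equation}

\begin{lemma}\label{noise}
We have $\|\nu_i\|\le4\gamma$ for all $i$, and $\|\nu_i\|\le1/q$ for $i\notin\T$. One can compute a set $\X\subseteq S$ of size $O(rN)$ that contains the support of $B_0$ and such that every $i\notin\X$ satisfies
\begin{equation}\label{dich}
\|\nu_i\|\le1/q\qquad\text{or}\qquad E_{ii}+\|u_i\|^2+\frac{\|\nu_i\|^2}{8\gamma^2}\le1 .
\end{equation}
\end{lemma}

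\begin{proof}
By (\ref{scaled}), $\|B_0^Tf\|\le(q^{-1/2}+\gamma)\|f\|\le2\gamma\|f\|$ for each test vector. If $i$ is neither in $S$ nor a neighbor, then $\|\nu_i\|\le21q\cdot q^{-3}\le1/q$. This proves the first two claims.

Let $\X$ consist of the support of $B_0$ and of all $i\in S'$ with $\|B_0^Tf_i\|>1/q$. The matrix $F$ is a submatrix of the off-diagonal part of $E_{S,S}$, so $\|F\|\le1$. Also $\|F\|_F^2\le2rq$ by (\ref{slack}) and (\ref{u}). Hence
$$\|B_0^TF\|_F^2\le\frac2q\Big(r+\frac{20}N\cdot2rq\Big)\le\frac{4r}q,$$
and $|\X|\le32rN+4rq$.

Now let $i\notin\X$ and $\|\nu_i\|>1/q$. Then $\nu_i=B_0^Tf_i$, and $i$ is in $S\setminus S'$ or is a neighbor. By (\ref{slack}), $\|\nu_i\|^2\le4\gamma^2(1-E_{ii})$. Moreover $2\|u_i\|^2\le1-E_{ii}$. This holds by definition on $S\setminus S'$, and for a neighbor it follows from $1-E_{ii}>1/(4\gamma^2q^2)>8/q^2$. Together these bounds give the second alternative.
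\end{proof}

\subsection{Virtual columns and damped pivots}

For now we drop the terms $\nu_i$ and regard the $r$ combinations (\ref{nu}) as extra columns. Add a set $\V$ of $r$ {\em virtual} indices to $[n]$ and define
$$\tilde L:=\begin{pmatrix}L\\ \Sigma^{1/2}\end{pmatrix},\qquad\tilde E:=\diag(E,0),\qquad\tilde W:=\tilde L\tilde L^T+\tilde E.$$
We maintain a residual $A\succeq0$, initially $\tilde W$. To {\em pivot} on $i$ means to read column $i$, if $i\in[n]$, and to perform the damped update
$$A\leftarrow A-A_{:,i}A_{i,:}/(1+A_{ii}).$$
It decreases $A$ in the semidefinite order. One pivot on $i$ makes $A_{ii}<1$, and two make $A_{ii}\le1/2$. After a list $H$ of pivots, with repetitions allowed, block elimination gives
\begin{equation}\label{A}
A=\tilde W-\tilde W_{:,H}A_{H,:},\qquad A_{H,:}=(I+\tilde W_{H,H})^{-1}\tilde W_{H,:}.
\end{equation}

From now on $E'$ denotes the result of applying the same pivots to $\tilde E$. Thus $0\preceq E'\preceq\tilde E$, and $E'$ vanishes in the virtual rows. By the Woodbury formula,
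$$A=E'+P,\qquad P=\hat L\big(I+\tilde L_H^T(I+\tilde E_{H,H})^{-1}\tilde L_H\big)^{-1}\hat L^T,$$
where $\hat L=\tilde L-\tilde E_{:,H}(I+\tilde E_{H,H})^{-1}\tilde L_H$. So $P$ is SPSD of rank at most $r$. To {\em smooth} means to pivot on indices $i\in[n]$ with $P_{ii}>1/q$ until none is left.

By Lemma \ref{exch} find a set $S_1$ of size $\min\{n,2r\}$ with $l_j^T(L_{S_1}^TL_{S_1})^{-1}l_j\le2$ for all $j\in[n]$. Pivot once on each index of $\V\cup S_1$, and then twice on each index of $\X$. Virtual indices are never used as pivots again.

The virtual pivots alone leave $E+L(I+\Sigma)^{-1}L^T$ on $[n]$ and $\Sigma(I+\Sigma)^{-1}$ on $\V$. So at all later times
\begin{equation}\label{diag}
A_{ii}\le E_{ii}+\|u_i\|^2\ \ (i\in[n]),\qquad A_{ii}\le\tfrac12\ \ (i\in\X),\qquad A_{\V,\V}\preceq I.
\end{equation}
Write $w_i:=A_{\V,i}=P_{\V,i}$. Then $\|w_i\|^2\le\|P_{\V,\V}\|P_{ii}\le P_{ii}$, which for $i\in[n]$ is at most $1/q$ after smoothing.

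\begin{lemma}\label{smooth}
If a run makes $O(rq^2)$ pivots outside smoothing, then it makes $O(rq\lambda)$ smoothing pivots in total.
\end{lemma}

\begin{proof}
Consider
$$\Delta:=\frac{\det(I+\tilde W_{H,H})}{\det(I+\tilde E_{H,H})}=\det\big(I+\tilde L_H^T(I+\tilde E_{H,H})^{-1}\tilde L_H\big).$$
A pivot on $i$ multiplies $\Delta$ by $(1+A_{ii})/(1+E'_{ii})\ge1+P_{ii}/2$. Let $\Sigma_1:=I+\Sigma+L_{S_1}^TL_{S_1}$. After the pivots on $\V\cup S_1$ we have $\Delta\ge2^{-r}\det\Sigma_1$ by (\ref{test}). After $h$ more pivots $i_1,\dots,i_h$,
$$\Delta\le\det\Big(\Sigma_1+\sum_tl_{i_t}l_{i_t}^T\Big)\le(1+2h/r)^r\det\Sigma_1 .$$
So the number $h_1$ of smoothing pivots among them obeys $h_1\le3qr\ln(2+4h/r)$. The claim follows from $h=h_1+O(rq^2)$.
\end{proof}

\subsection{Covering the diagonal}

We build a matrix $\Phi$ with rows $\phi_i^T$, $i\in[n]\cup\V$, by appending blocks of columns to an empty matrix. At every moment let
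$$x_k:=A_{kk}-1,\qquad\M:=\{k\in[n]:\ x_k>4/q^2+\|\phi_k\|^2\},\qquad\mu:=\sum_{k\in\M}x_k .$$
Both $\M$ and $\mu$ can only decrease, and a pivot on $k$ removes $k$ from $\M$. By (\ref{u}) and (\ref{diag}), $\M\subseteq S$ and $\mu\le rq$. Also $|\M|\le\mu q^2/4$.

While $\mu>rN/q^2$, perform the following {\em round}. Let $\mu_0$ be the value of $\mu$ at its start and $\omega:=32r/\mu_0$. Thus $\omega|\M|\le8rq^2$ and $\omega\le32q^2/N$.
\begin{enumerate}
\item Smooth. While some $i\in[n]$ has $\omega\sum_{k\in\M\setminus\{i\}}A_{ik}^2>\gamma^2$, pivot on $i$ and smooth again.
\item Append the block $3A_{:,\V}$ to $\Phi$. Then set $\M':=\M$.
\item Write $J:=A_{\M',\M'}-I=J_+-J_-$, the difference of its positive and negative parts. Let $Q$ consist of orthonormal eigenvectors for all eigenvalues of $J$ that are at least $1/\omega$. If $\omega\|Q^Te_k\|^2>\gamma^2$ for some $k$, delete $k$ from $\M'$ and repeat this step.
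\item Apply Lemma \ref{sparse} to $Q$, $\mathcal Z=\range J_++\range P_{\M',:}$, and $F=0$. The test vectors are the columns of $J_-$ and the vectors $E'_{\M',j}$, where $j$ is in $\M'$ or is an $E'$-neighbor of $\M'$. With its output $B=Q+X$ put
$$Y:=\sqrt\omega\,A_{:,\M'}B,\qquad Y':=Y(I+Y_\V^TY_\V)^{-1/2},$$
and append $Y'$ to $\Phi$. (If $Q$ is empty, so is this block.)
\item Pivot on the indices deleted in step 3 and on the support of $B$.
\end{enumerate}

\begin{lemma}\label{round}
A round makes $O(rN)$ pivots outside smoothing and ends with $\mu\le\mu_0/2$. The rows of $Y'$ indexed by $[n]$ have norm at most $4\gamma$, and $\|Y'_\V\|\le1$.
\end{lemma}

\begin{proof}
{\em Pivots in step 1.} After smoothing, $A_{ii}\le1+1/q$ on $[n]$, and every $k\in\M$ has $E'_{kk}>1-1/q$. So for $i\ne k$ we have $|A_{ik}|\le q^{-1/2}+q^{-1}$ and $A_{ik}^2\le4/q$.

The sum $\sum_{k\in\M}(x_k+4/q)$ never increases and is at most $5|\M|/q$ after the first smoothing. A pivot on $i$ decreases the term of $k\ne i$ by at least $A_{ik}^2/3$. This remains true if $k$ leaves $\M$, because the whole term is then dropped. Each selected pivot therefore decreases the sum by at least $\gamma^2/(3\omega)$. Their number is at most $120rq/\gamma^2=O(rN)$.

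{\em Deletions in step 3.} By (\ref{test}), $J\preceq P_{\M',\M'}$. So $J_+$ has rank at most $r$ and trace at most $|\M'|/q$, whence
$$0\le\ln\det(I+\omega J_+)\le r\ln(1+8q).$$
Deleting row and column $k$ of $I+\omega J_+$ multiplies its determinant by
$$((I+\omega J_+)^{-1})_{kk}\le1-\|Q^Te_k\|^2/2\le1-\gamma^2/(2\omega).$$
The new $J$ is dominated by the remaining submatrix of the old $J_+$, so recomputing $J_+$ cannot increase the determinant. Thus there are at most $2\omega r\ln(1+8q)/\gamma^2=O(rN)$ deletions, and step 5 makes $O(rN)$ pivots.

{\em Size of the new block.} Clearly $\|Y'_\V\|\le1$. Let $y_i^T$ and $y_i'^T$ be the rows of $Y$ and $Y'$. Since $X^TP_{\M',:}=0$, for $i\in[n]$
$$\|y'_i\|\le\|y_i\|\le\sqrt\omega\,\|Q^TA_{\M',i}\|+\sqrt\omega\,\|X^TE'_{\M',i}\|.$$
In the first term the off-diagonal entries contribute at most $\gamma$ by step 1. The diagonal entry, if present, contributes at most $2\gamma$ by step 3. The second term is at most $\gamma$ by (\ref{scaled}), because $E'_{\M',i}$ either is a test vector of norm at most $1$ or has norm at most $q^{-3}$.

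{\em Decrease of $\mu$.} Take all quantities as they are in step 4. An index $k$ that stays in $\M$ after the round lies in $\M'$ and outside the support of $B$. Since $X^TJ_+=0$,
$$y_k=\sqrt\omega\,B^TJe_k=\sqrt\omega\,(Q^TJe_k-X^TJ_-e_k).$$
Put $t_k:=Q^Te_k/\sqrt\omega$ and $b_k:=(J_+-QQ^TJ)_{kk}\ge0$. From $J\succeq-I$ and $J_{kk}=x_k>0$ we get $\|J_-e_k\|^2\le(J_-)_{kk}\le(J_+)_{kk}$. Hence by (\ref{scaled}),
$$2t_k^Ty_k\ge(2-\gamma)(J_+)_{kk}-2b_k-\gamma\|t_k\|^2 .$$
On the other hand $2t_k^Ty_k\le\|y'_k\|^2+\|t_k\|^2+\|Y_\V t_k\|^2$. As $(J_+)_{kk}\ge x_k$, we obtain
$$\|y'_k\|^2\ge\tfrac32x_k-\rho_k,\qquad\rho_k:=2b_k+2\|t_k\|^2+\|Y_\V t_k\|^2 .$$
Since $k$ stays in $\M$, we have $\|y'_k\|^2<x_k$, and so $x_k<2\rho_k$.

Summing over $\M'$ gives $\sum b_k\le r/\omega$ and $\sum\|t_k\|^2\le r/\omega$. The columns of $A_{\M',\V}=P_{\M',\V}$ lie in $\mathcal Z$, so $Y_\V t_k=A_{\V,\M'}QQ^Te_k$. By step 2, $9\|w_k\|^2<x_k$ on $\M'$, whence
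$$\sum\|Y_\V t_k\|^2\le\sum\|w_k\|^2\le\mu_0/9 .$$
The new value of $\mu$ is therefore at most $8r/\omega+2\mu_0/9<\mu_0/2$.
\end{proof}

There are at most $1+\log_2(q^3/N)\le3\lambda$ rounds. After them $|\M|\le rN/4$. Pivot on these indices, smooth, and append one last block $3A_{:,\V}$. From here on $A$, $H$, and $w_i$ have their final values. The set $\M$ is empty, and summing over the blocks we obtain for $i\in[n]$
\begin{equation}\label{phi}
A_{ii}\le1+\frac4{q^2}+\|\phi_i\|^2,\qquad9\|w_i\|^2\le\|\phi_i\|^2\le84\lambda\gamma^2,\qquad\|\Phi_\V\|^2\le39\lambda .
\end{equation}
Let $\I\subseteq[n]$ be the set of nonvirtual pivots. By Lemmas \ref{noise}, \ref{smooth}, and \ref{round},
\begin{equation}\label{size}
|\I|\le|H|=O(rN\lambda)=O(rq\lambda^{5/2}).
\end{equation}

\subsection{The nucleus and its error}

Each block of $\Phi$ has the form $A'\Gamma$, where $A'$ is the residual for an initial part $H'$ of $H$, and $\Gamma$ is supported in $\I\cup\V$. By (\ref{A}),
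$$A'\Gamma=\tilde W\Big(\Gamma-\sum_{h\in H'}e_h(A'\Gamma)_{h,:}\Big).$$
Thus $\Phi=\tilde WZ$ for a known matrix $Z$ supported in $\I\cup\V$. Each virtual index occurs once in $H'$. So the blocks of $Z_\V$ are $3(I-A'_{\V,\V})$ and $-Y'_\V$, and
\begin{equation}\label{Z}
\|Z_\V\|^2\le39\lambda .
\end{equation}
The same formula, with (\ref{scaled}), (\ref{phi}), and (\ref{size}), gives $\|Z\|_F\le(rq)^{O(1)}$.

The last action of the run is to read all columns $i$ with $\|Z^T\tilde Ee_i\|>1/q$. They are not added to $\I$. Under (\ref{test}) we have $\sum_{i\in\T}\|Z^T\tilde Ee_i\|^2\le\|Z\|_F^2$, so at most $q^2\|Z\|_F^2+1$ such columns are read.

Put $\Pi:=(e_h)_{h\in H}$ and $U_0:=\Pi(I+\tilde W_{H,H})^{-1}\Pi^T$. For $i\in[n]$ let $c_i$ be the column $\tilde We_i$ with $\nu_i$ added to its virtual part. Define the approximation by
$$(CUR)_{ij}:=c_i^T(U_0+2ZZ^T)c_j .$$
Only the coordinates of $c_i$ in $\I\cup\V$ enter. By (\ref{nu}) these are $W_{\I,i}$ and $B_0^TW_{S,i}$. The support of $B_0$ lies in $\X\subseteq\I$, so they are a fixed linear function of $W_{\I,i}$. Hence the formula does define a CUR approximation on $\I$ with an SPSD nucleus.

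\begin{lemma}\label{error}
If the run does not fail, then $\|W-CUR\|_C\le1+O(\lambda/q^2)$.
\end{lemma}

\begin{proof}
By (\ref{A}), $\tilde W-\tilde WU_0\tilde W=A$, and the virtual part of $U_0\tilde We_j$ is $w_j$. Also $0\preceq(U_0)_{\V,\V}\preceq I$. With $\hat\phi_i:=\phi_i+Z_\V^T\nu_i$ we get
$$(W-CUR)_{ij}=A_{ij}-\beta_{ij},\qquad
\beta_{ij}:=\nu_i^Tw_j+w_i^T\nu_j+\nu_i^T(U_0)_{\V,\V}\nu_j+2\hat\phi_i^T\hat\phi_j .$$
Let $\xi_i:=\|\phi_i\|^2+40\lambda\|\nu_i\|^2$. Bounds (\ref{phi}) and (\ref{Z}) give $|\beta_{ij}|\le3(\xi_i+\xi_j)$. By Lemma \ref{noise}, $\xi_i\le724\lambda\gamma^2$, so $|\beta_{ij}|\le1/4$ for all $i,j$.

{\em Case 1: $i\ne j$, and $i$ or $j$ is in $\T$.} By (\ref{slack}) and smoothing, $|A_{ij}|\le|E'_{ij}|+|P_{ij}|\le1/2+1/q$. The error has modulus less than $1$.

{\em Case 2: $i\ne j$, and neither is in $\T$.} Both lie outside $S$. Since $A\succeq0$, bounds (\ref{u}) and (\ref{diag}) give $|A_{ij}|\le1+4/q^2$. Next, $\tilde We_i=\tilde W_{:,\V}u_i+\tilde Ee_i$, and so
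$$\|\phi_i\|=\|\Phi_\V^Tu_i+Z^T\tilde Ee_i\|\le(2\sqrt{39\lambda}+1)/q .$$
Together with $\|\nu_i\|\le1/q$ this gives $\xi_i=O(\lambda/q^2)$. The same holds for $j$, so $|\beta_{ij}|=O(\lambda/q^2)$.

{\em Case 3: $i=j$.} The error is at least $-1/4$. For $i\in\X$ it is at most $3/4$ by (\ref{diag}). For $i\notin\X$ use $2\|a+b\|^2\ge\frac32\|a\|^2-6\|b\|^2$ to obtain
\begin{align*}
A_{ii}-\beta_{ii}&\le A_{ii}+\|w_i\|^2+\|\nu_i\|^2-\tfrac32\|\phi_i\|^2+234\lambda\|\nu_i\|^2\\
&\le A_{ii}-\|\phi_i\|^2+235\lambda\|\nu_i\|^2 .
\end{align*}
Under the first alternative of (\ref{dich}), this is at most $1+239\lambda/q^2$ by (\ref{phi}). Under the second it is at most $1$ by (\ref{diag}), because $1/(8\gamma^2)=5000\lambda$.
\end{proof}

\subsection{The Main Algorithm}

We return to the original scale. Put $\eta:=q^{-2}$, and start from $V=(e_i)_{i\in\I_0}$ and $\tau=4^{-r}p_0\le\sigma$. Repeat the following.
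\begin{enumerate}
\item Perform a run with the splitting defined by $V$ and the threshold $\tau$. If it does not fail, return its CUR approximation.
\item Otherwise the run has found a set $\T'$ with $\|E_{\T',\T'}\|>\tau$. If the gain of the Ritz step for $\T'$ exceeds $1+\eta$, make that step. If not, multiply $\tau$ by $1+\eta$.
\end{enumerate}
By Lemma \ref{ritz}(i), after each increase of the threshold
\begin{equation}\label{tau}
\tau\le(1+\eta)^2\sigma_{r+1}(G)\le(1+\eta)^2\sigma .
\end{equation}
We show in Section \ref{scost} that the algorithm stops. By Lemma \ref{error} its error is at most $(1+O(q^{-2}\ln q))\sigma$. This is at most $(1+\epsilon)\sigma$ for a suitable $q=O(\sqrt{\epsilon^{-1}\log(2/\epsilon)})$, and (\ref{size}) becomes the size bound of Theorem \ref{main1}.

\section{Proof of Main Result 2}\label{sp2}

Start from $V=(e_i)_{i\in\I_0}$. Given the splitting (\ref{split}), obtain $\I$ from Lemma \ref{exch} with $k=K$ and $g=8/7$. Put $f_j:=E_{\I,j}$. For $j\notin\I$ let $\tau_j$ be the larger root of $t^2-E_{jj}t-\|f_j\|^2$. It is the largest eigenvalue of $E_{\I\cup\{j\},\I\cup\{j\}}$ after the block $E_{\I,\I}$ has been replaced by zero.

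Let $j^*$ maximize $\tau_j$, and put $\T:=\I\cup\{j^*\}$. If the Ritz step for $\T$ has gain above $8/7$, make it and repeat. Otherwise stop.

At this point $\tau:=\|E_{\T,\T}\|$ dominates $\|E_{\I,\I}\|$ and all $\tau_j$. It is positive because $E\ne0$, and $\tau\le\frac87\sigma$ by Lemma \ref{ritz}(i). Output
$$U:=L_\I(M^2+\rho^2I)^{-1}L_\I^T,\qquad M:=L_\I^TL_\I,\quad\rho:=\tau/s,\quad s:=\sqrt\kappa\ge2 .$$

Write $a_j:=\sqrt\rho\,M^{-1/2}l_j$ and $b_j:=M^{-1/2}L_\I^Tf_j/\sqrt\rho$. Substituting $W_{\I,j}=L_\I l_j+f_j$ gives
$$(W-CUR)_{ij}=E_{ij}+\begin{pmatrix}a_i\\b_i\end{pmatrix}^{T}
\begin{pmatrix}\rho D&-MD\\-MD&-\rho D\end{pmatrix}\begin{pmatrix}a_j\\b_j\end{pmatrix},\quad D:=M(M^2+\rho^2I)^{-1}.$$
The square of the symmetric block matrix is $\diag(MD,MD)\preceq I$. By the Cauchy--Schwarz inequality,
$$\|W-CUR\|_C\le\max_j\zeta_j,\qquad\zeta_j:=E_{jj}+\rho\,l_j^TM^{-1}l_j+\|f_j\|^2/\rho .$$

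For $j\in\I$ we have $l_j^TM^{-1}l_j\le1$ and $\|f_j\|\le\tau$. Hence $\zeta_j/\tau\le1+1/s+s\le\frac74s$.

For $j\notin\I$ write $E_{jj}=\theta\tau$. Then $\|f_j\|^2\le\theta\tau^2$ because $E\succeq0$, and $\|f_j\|^2\le(1-\theta)\tau^2$ because $\tau_j\le\tau$. Also $l_j^TM^{-1}l_j\le\frac87s^2-1$. Using $\frac12-\frac1s\le\frac s{16}$ we get
$$\frac{\zeta_j}\tau\le\theta+s\min\{\theta,1-\theta\}+\frac87s-\frac1s\le\frac{1+s}2+\frac87s-\frac1s\le\frac74s .$$
So the error is at most $\frac74s\cdot\frac87\sigma=2\sqrt\kappa\,\sigma$.

\section{Complexity Analysis}\label{scost}

Consider Theorem \ref{main1} first. Our counts of pivots, deletions, and neighbors use only the tests (\ref{test}) already passed. They therefore also hold for a failing run up to its failure. So every run reads at most $m=(rq)^{O(1)}$ columns.

A run needs only the diagonals and the read or virtual columns of $E$, $E'$, and $A$. A test (\ref{test}) consists of $n$ eigenvalue problems of order at most $m+1$. Every call of Lemma \ref{sparse} has size $(rq)^{O(1)}$. Thus a run costs $n(rq)^{O(1)}$ operations. So does a Ritz step, since we store $WV$.

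By Lemma \ref{ritz}(ii) there are $O(rq^2\log(rq))$ Ritz steps. Each matrix $G$ is therefore a compression of a principal submatrix of $W$ of order $s=(rq)^{O(1)}$. By (\ref{greedy}) and (\ref{tau}) the threshold stays between $4^{-r}p_0$ and $(1+\eta)^2sp_0$, so it is raised $O(q^2(r+\log(rq)))$ times. The total cost is $n(rq)^{O(1)}=n(2r/\epsilon)^{O(1)}$. This completes the proof of Theorem \ref{main1}.

In Theorem \ref{main2} the condition $\kappa\ge4$ implies $r\ge3$ and $K<2r$. Lemma \ref{ritz}(ii) allows $O(r\log r)$ repetitions. Each spends $O(nr^2\log r)$ operations on Lemma \ref{exch} and $O(nr^2)$ on the rest. This gives $O(nr^3\log^2r)$ and completes that proof.

\appendix
\section{Appendix: Hard inputs for CUR approximation}

\begin{theorem}
Let $K\ge r$ and $n\ge r(2K+1)$. In each of the following cases there is an $n\times n$ SPSD matrix $W$ with $\sigma_{r+1}(W)=1$ and the stated property.

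(i) For any sets of at most $K$ columns and $K$ rows and any nucleus,
$$\|W-CUR\|_C\ge1+\frac{r^2}{16K^2}.$$

(ii) For any set $\I$ of at most $K$ indices, used for both columns and rows, and for $U$ equal to the pseudo inverse of $W_{\I,\I}$ or of its rank-$r$ truncation,
$$\|W-CUR\|_C\ge1+\frac r{K+r}.$$
\end{theorem}

\begin{proof}
Let $W$ be block diagonal with $r$ blocks $I+a{\bf 1}{\bf 1}^T$, each of order at least $2K+1$. Write $k:=K/r$.

(i) Take $a=1/(8k^2)$. In some block the selected columns $\J$ and rows $\I$ satisfy $|\I|+|\J|\le2k$, and so $|\I||\J|\le k^2$. Choose an index $i$ of this block outside $\I\cup\J$. Then
$$C_{i,:}=\frac a{1+a|\J|}\sum_{j\in\J}C_{j,:},\qquad R_{:,i}=\frac a{1+a|\I|}\sum_{j\in\I}R_{:,j}.$$
We may assume that the error is at most $2$, so that all entries of $CUR$ are at most $4$. The two identities give $(CUR)_{ii}\le4a^2k^2=a/2$. Since $W_{ii}=1+a$, the error is at least $1+a/2$.

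(ii) Take $a=1$. Some block contains $k'\le k$ selected indices. For $U=W_{\I,\I}^{-1}$ the error at an unselected diagonal entry of this block is $1+1/(1+k')$. Truncation decreases $U$ in the semidefinite order and can only increase that error.
\end{proof}

\end{document}
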